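# Gaussian process inference with the RBF kernel is nearly linear or NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which noise models allow scalable Bayesian inference under a Gaussian process prior with the radial basis function (RBF) kernel in fixed dimension. For log-concave likelihoods, including the logistic, probit and Poisson models, we sample the true posterior to accuracy $\epsilon$ in $n\,\mathrm{polylog}(n/\epsilon)$ operations, for arbitrary inputs and any lengthscale. Conversely, for every noise density that is not log-concave, subject to mild regularity, approximating a single posterior mean is NP-hard already in the plane. Log-concavity is therefore the exact boundary of tractability for these models, and no intermediate complexity occurs.

## 1 Introduction

Gaussian processes (GPs) have been a standard tool for Bayesian learning since the 1990s, and the RBF kernel is their most common covariance function [1]. Under Gaussian noise, inference from $n$ observations reduces to linear algebra.

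Many applications need other likelihoods. Classification uses logistic or probit links [2], count data use the Poisson law [3], and Bayesian support vector regression uses insensitive losses [4]. Robust regression often uses Student noise, under which the posterior can be multimodal [5]. In these cases one usually settles for a Laplace, variational or expectation propagation approximation [6]. Such approximations have a bias that further computation does not remove.

Rigorous guarantees are more limited. The authors of [7] factor kernel matrices in nearly linear time when the kernel is an elliptic Green's function and the inputs are evenly spread. Their theory concerns Gaussian distributions and does not cover the RBF kernel. General log-concave samplers [8, 9] do reach the true posterior, but their bounds require polynomially many passes over the data. For probit models, the mixing bound for data augmentation in [10] grows with the largest eigenvalue of the kernel matrix, which can be of order $n$.

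This leaves a basic question: for which likelihoods can the true posterior be sampled in nearly linear time? Table 1 gives our answer.

| Likelihood | Examples | Posterior sampling in fixed dimension $d\ge2$ |
|---|---|---|
| Log-concave | logistic, probit, Poisson, Laplace, Huber | nearly linear (Theorem 1) |
| Additive noise, not log-concave | Student, Cauchy, bimodal mixtures | NP-hard (Theorem 2) |

*Table 1: The two regimes. The regularity conditions are stated in Section 2.*

The closest algorithm is that of Cao and Katzfuss [11], who sample truncated normal vectors sequentially from small nearest-neighbour problems. We know of no worst-case error bound for it. Our sampler follows the same plan, which is also familiar from spin systems [12]. What must be proved is that distant observations can be ignored, however ill-conditioned the posterior is, and that this remains true as values are drawn. We combine exponential weights in the manner of Combes and Thomas [13] with a coupling of Langevin diffusions. Related bounds on marginals appear in [14], with constants that depend on the condition number. For hardness we use the encoding of independent sets by Ising models [15] and the planar drawings used for unit disk graphs [16]. The new step is to realize these models with one fixed prior and any fixed noise law that is not log-concave.

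Section 2 fixes the notation and Section 3 proves both results. We then discuss their scope and work through some examples.

## 2 Preliminaries

We describe the models first, and then the sampling routine that serves as a building block.

### 2.1 GP models in a nutshell

Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary inputs, possibly repeated. The prior is the centred GP with kernel
$$k(x,x')=\exp(-\|x-x'\|^2/2).$$
The vector $f$ of its values at the inputs has law $\mathcal N(0,K)$, where $K_{ij}=k(x_i,x_j)$. Observation $i$ contributes a factor $e^{-\ell_i(f_i)}$, so the posterior is
$$\pi(df)\propto \exp\Big(-\sum_i\ell_i(f_i)\Big)\,\mathcal N(0,K)(df).$$
Lengthscales can be absorbed into the inputs, and a prior amplitude or mean into the $\ell_i$. A test point is an input with $\ell_i=0$.

An **$\epsilon$-sample** is a random vector $z$ that can be coupled with $f\sim\pi$ so that $\Pr(\|z-f\|_\infty>\epsilon)\le\epsilon$.

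For $G\ge1$, a function $V:\mathbb R\to[0,\infty)$ is **$G$-regular** if it is convex, $V(0)\le G$, and $\log(1+V)$ is $G$-Lipschitz. Writing $V'$ for the right derivative, the last condition says $|V'|\le G(1+V)$. It allows linear, quadratic and exponential growth. Our running time depends on $G$ only through $\log G$.

In regression with noise density proportional to $e^{-\ell}$, we have $\ell_i(t)=\ell(y_i-t)$. We call $\ell\ge0$ **admissible** if:

- it tends to infinity as $|t|\to\infty$, at most polynomially fast;
- $\log(1+\ell)$ is Lipschitz;
- it has finitely many pieces, each real-analytic up to and including its finite endpoints.

Neither symmetry nor convexity is required.

### 2.2 Log-concave sampling in a nutshell

In upper bounds, an operation is a real arithmetic step, a comparison, an integer part, an elementary function evaluation, a uniform random draw, or an evaluation of some $\ell_i$. We use the following standard result [8, 17].

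**Fact.** *Let $B\ge2$ and let $F:\mathbb R^r\to\mathbb R$ be convex, with $F(w)\ge\|w\|^2/2$ everywhere and $F(w)\le B$ for $\|w\|\le1/B$. The density proportional to $e^{-F}$ can be sampled within total variation distance $\delta$ using $\mathrm{poly}(r,\log B,\log(1/\delta))$ operations and evaluations of $F$.*

Indeed, the set $\{F\le\min F+2\}$ contains a ball of radius $B^{-2}$ and lies in one of radius $\sqrt{2B+4}$. The ellipsoid method therefore minimizes $F$ approximately and rounds a sublevel set [17], after which hit-and-run mixes in polynomial time [8].

## 3 Main result

We treat log-concave likelihoods first, and then the remaining noise laws.

### 3.1 Log-concave likelihoods

Let the $\ell_i$ be $G$-regular and let $0<\epsilon<1$. Set
$$M=100\,dnG/\epsilon,\qquad s=M^{-2},\qquad \lambda=M^{-101},\qquad \theta=\big(\log(8n/\lambda)\big)^{-1/2},$$
$$R=\lceil113\,\theta^{-1}\log M\rceil,\qquad p=\lceil2d(R+1)^2+\log(1/\lambda)\rceil .$$

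Partition $\mathbb R^d$ into unit grid cubes, and list the nonempty ones in any order. Cube $t$ has centre $c_t$, and $Q_t$ is the set of indices of its inputs. Its *window* $S_t$ is the union of the $Q_{t'}$ with $\|c_{t'}-c_t\|_\infty\le R$.

Let $\phi(x)$ be the vector of Taylor features [18]
$$\phi_\gamma(x)=e^{-\|x\|^2/2}\,x^\gamma/\sqrt{\gamma!},\qquad \gamma\in\mathbb N_0^d,\quad |\gamma|<p .$$

**Definition (windowed sampler).** For $t=1,2,\dots$, do the following.

1. Put $V_i(u)=\ell_i(u)+|u-z_i|/s$ if $z_i$ has already been drawn, and $V_i=\ell_i$ otherwise.
2. Draw $w$, within total variation distance $M^{-3}$, from the density proportional to
$$\exp\Big(-\tfrac12\|w\|^2-\sum_{i\in S_t}V_i\big(\langle w,\phi(x_i-c_t)\rangle\big)\Big).$$
3. For $i\in Q_t$, set $z_i=\langle w,\phi(x_i-c_t)\rangle+s\zeta_i$, with independent standard Laplace variables $\zeta_i$. If some $|z_i|>M^2$, stop and return $0$.

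After the last cube, return $z$.

Values already drawn thus act as further log-concave observations. For the analysis, write $A=K+\lambda I$ and $\kappa=\lambda/(18n^2)\ge M^{-103}$. We first show that $A^{-1}$ remains positive in an inner product concentrated near any chosen point.

**Lemma 1.** *Let $c\in\mathbb R^d$ and let $\Omega$ be diagonal, with $\Omega_{ii}^{-1}=\sum_{l=1}^d\cosh\big(2\theta(x_i-c)_l\big)$. Then, for all $u\in\mathbb R^n$,*
$$u^\top\Omega A^{-1}u\ge\kappa\,u^\top\Omega u .$$

*Proof.* Let $a$ be $\pm\theta$ times a coordinate vector. Put $D=\mathrm{diag}(e^{a\cdot(x_i-c)})$ and $B=DAD^{-1}$. Completing the square gives
$$(DKD^{-1})_{ij}=e^{\theta^2/2}\,e^{-\|x_i-x_j-a\|^2/2}.$$
Since $\theta\le1$, it follows that $\|B\|\le3n$. With $\xi\sim\mathcal N(0,I_d)$, the Gaussian characteristic function gives
$$v^\top DKD^{-1}v=e^{\theta^2/2}\,\mathbb E\Big[\cos(\xi\cdot a)\,\Big|\sum_jv_je^{\mathrm i\xi\cdot x_j}\Big|^2\Big].$$
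The cosine is negative only if $|\xi\cdot a|>\pi/2$, which has probability at most $2e^{-1/\theta^2}$. The squared modulus is at most $n\|v\|^2$. The right side is therefore at least $-4ne^{-1/\theta^2}\|v\|^2=-\lambda\|v\|^2/2$, and so $v^\top Bv\ge\lambda\|v\|^2/2$.

For $y=Bv$ this gives $y^\top B^{-1}y=v^\top Bv\ge\kappa\|y\|^2$. Substituting $y=Dw$, we get
$$w^\top D^2A^{-1}w\ge\kappa\,w^\top D^2w .$$
The matrices $D^2$ for the $2d$ choices of $a$ sum to $2\Omega^{-1}$. Add these inequalities, take $w=\Omega u$, and use the symmetry of $A^{-1}$. ∎

Because $\Omega$ is diagonal, convex likelihood terms cannot spoil this inequality. This is the reason for the next lemma, in which $W_2$ is the Euclidean Wasserstein distance.

**Lemma 2.** *Let $V_1,\dots,V_n$ be $H$-regular for some $H$. Let $\mu$ be the posterior with prior $\mathcal N(0,A)$ and all the factors $e^{-V_i}$. Let $\mu'$ be the posterior that keeps only the factors with $i\in S_t$. Their marginals on $Q_t$ satisfy*
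$$W_2^2(\mu_{Q_t},\mu'_{Q_t})\le4d\,\kappa^{-2}e^{-2\theta R}\sum_{i\notin S_t}\mathbb E_\mu V_i'(f_i)^2 .$$

*Proof.* Suppose first that the $V_i'$ are Lipschitz. Run the Langevin diffusions $f$ for $\mu$ and $f'$ for $\mu'$, each from its stationary law, with the same Brownian motion. Their difference $u=f-f'$ satisfies
$$\dot u=-A^{-1}u-\Delta-g,$$
where $\Delta_i=1_{i\in S_t}\big(V_i'(f_i)-V_i'(f_i')\big)$ and $g_i=1_{i\notin S_t}V_i'(f_i)$.

Take $\Omega$ from Lemma 1 with $c=c_t$, and write $\|u\|_\Omega^2=u^\top\Omega u$. Convexity gives $u_i\Delta_i\ge0$ for every $i$. Hence the time derivative of $\|u\|_\Omega^2$ is at most
$$-2\kappa\|u\|_\Omega^2+2\|u\|_\Omega\|g\|_\Omega\le-\kappa\|u\|_\Omega^2+\kappa^{-1}\|g\|_\Omega^2 .$$
By Grönwall's inequality and stationarity, the long-time upper limit of $\mathbb E\|u\|_\Omega^2$ is at most $\kappa^{-2}\mathbb E_\mu\|g\|_\Omega^2$. At every time, $(f,f')$ is a coupling of $\mu$ and $\mu'$. The claim follows because $\Omega_{ii}\ge1/(2d)$ on $Q_t$, while $\Omega_{ii}\le2e^{-2\theta R}$ outside $S_t$.

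In general, apply this to the Moreau envelopes of the $V_i$. They are nonnegative and convex, they increase to $V_i$, and their derivatives are Lipschitz and bounded in absolute value by $|V_i'|$. Since $|V_i'|$ grows at most exponentially, dominated convergence under the Gaussian prior lets us pass to the limit on both sides. ∎

We also need some crude bounds, including one for very small changes of the prior.

**Lemma 3.** *Let $H\ge\max(n,100)$, and let $V(f)=\sum_iV_i(f_i)$ have at most $n$ terms, each $H$-regular. Let $C\succeq0$ have diagonal entries at most $2$.*

*(a) The evidence $\mathcal Z=\mathbb E_{\mathcal N(0,C)}e^{-V}$ is at least $e^{-4H^2}$.*

*(b) Under the posterior, $\sum_i\mathbb E\,V_i'(f_i)^2\le H^7$.*

*(c) Let $E\succeq0$ have diagonal entries at most $H^{-20}$. The posteriors under the priors $\mathcal N(0,C)$ and $\mathcal N(0,C+E)$ can be coupled to lie within $H^{-8}$ in the maximum norm, except with probability $H^{-4}$.*

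*Proof.* (a) If $\|f\|_\infty\le1/H$, then $V(f)\le ne(1+H)\le3H^2$. Write $f=C^{1/2}\xi$ with $\xi$ standard normal. The event holds when $\|\xi\|_\infty\le(\sqrt{2n}H)^{-1}$, which has probability at least $(3\sqrt{2n}H)^{-n}\ge e^{-H^2}$.

(b) By (a), the posterior probability of $V>4H^2+t$ is at most $e^{-t}$. Thus $\mathbb E(n+V)^2\le25H^4$. Regularity gives $\sum_iV_i'^2\le H^2(n+V)^2$.

(c) Take independent $f\sim\mathcal N(0,C)$ and $g\sim\mathcal N(0,E)$. Put $w_0=e^{-V(f)}$ and $w_1=e^{-V(f+g)}$, both at most $1$. The event $\|g\|_\infty>H^{-8}$ has probability at most $2ne^{-H^4/2}\le e^{-5H^2}$.

Outside this event there are two cases. Either both weights are at most $e^{-5H^2}$, or one of the two values of $V$ is at most $5H^2$. In the second case, regularity gives
$$|V(f+g)-V(f)|\le(n+5H^2)(e^{H^{-7}}-1)\le6H^{-5}.$$
Altogether, $\mathbb E|w_0-w_1|\le7H^{-5}\mathcal Z+2e^{-5H^2}\le8H^{-5}\mathcal Z$.

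The laws of $(f,g)$ reweighted by $w_0$ and by $w_1$ are therefore within $8H^{-5}$ in total variation. Under the first, $f$ follows the first posterior and $g$ keeps its prior law. Under the second, $f+g$ follows the second posterior. A maximal coupling of the two laws proves the claim. ∎

**Theorem 1.** *For arbitrary inputs and $G$-regular $\ell_1,\dots,\ell_n$, the windowed sampler returns an $\epsilon$-sample of the posterior in*
$$n\,\big(d+\log(2nG/\epsilon)\big)^{O(d)}$$
*operations.*

*Proof.* Let $\pi_\lambda$ be the posterior under the prior $\mathcal N(0,A)$. Define the ideal output $z^*=f+s\zeta$, where $f\sim\pi_\lambda$ and $\zeta$ is independent standard Laplace noise. By Lemma 3(a) with $H=M$,
$$\Pr(\|z^*\|_\infty>M^2)\le2n\,e^{4M^2-M^4/16}+ne^{-M^4/2}\le M^{-3}.$$

Fix $t$ and condition on the coordinates of $z^*$ in earlier cubes. By Bayes' rule, $f$ then follows the law $\mu$ of Lemma 2, with the $V_i$ of step 1. When these coordinates are bounded by $M^2$, the $V_i$ are $H$-regular with $H=M^5$. The conditional law of $z^*_{Q_t}$ differs from the law that the algorithm uses, given the same history, in three ways.

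*Distant factors are dropped.* Translating the Laplace noise by $v$ changes its law by at most $\|v\|_1/s$ in total variation. This error is thus at most $s^{-1}\sqrt n\,W_2(\mu_{Q_t},\mu'_{Q_t})$. Averaging $\mu$ over the ideal history gives back $\pi_\lambda$. Since $|V_i'|\le|\ell_i'|+1/s$, Lemma 3(b) bounds the average of $\sum_i\mathbb E_\mu V_i'^2$ by $2M^7+2n/s^2\le M^8$. By Lemma 2 and Jensen's inequality, the average error is at most
$$s^{-1}\cdot2\sqrt{nd}\cdot\kappa^{-1}\cdot M^4\cdot e^{-\theta R}\le M^{2+1+103+4-113}=M^{-3}.$$

*The prior is truncated.* The marginal of $\mu'$ on $S_t$ is the posterior under the prior covariance $A_{S_tS_t}$. Step 2 instead uses $\Phi\Phi^\top$, where $\Phi$ has rows $\phi(x_i-c_t)$. Summing over all multi-indices gives $k(x,x')=\sum_\gamma\phi_\gamma(x)\phi_\gamma(x')$, so $A_{S_tS_t}-\Phi\Phi^\top\succeq0$. For $\|x\|^2\le d(R+1)^2$,
$$\sum_{|\gamma|\ge p}\phi_\gamma(x)^2=\Pr\big(\mathrm{Poisson}(\|x\|^2)\ge p\big)\le e^{2\|x\|^2-p}\le\lambda .$$
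The diagonal of the difference is thus at most $2\lambda\le H^{-20}$. By Lemma 3(c), this error is at most $H^{-4}+nH^{-8}/s\le M^{-3}$.

*Step 2 is inexact.* This contributes $M^{-3}$.

Now couple the algorithm with $z^*$ cube by cube, for as long as their histories agree and remain bounded by $M^2$. The outputs differ with probability at most $(3n+1)M^{-3}$. Next, $\|s\zeta\|_\infty\le\epsilon/2$ except with probability $ne^{-M}$. Finally, Lemma 3(c) couples $\pi_\lambda$ with $\pi$ within $H^{-8}\le\epsilon/2$, except with probability $H^{-4}$. These probabilities sum to less than $\epsilon$, so $z$ is an $\epsilon$-sample.

For the cost, note that $\|\phi\|\le1$, so the Fact applies to step 2 with $B=4H^2$ and dimension $r\le p^d$. One evaluation of the density takes $O(r|S_t|)$ operations, and $\sum_t|S_t|\le n(2R+1)^d$. Cubes and windows are found by sorting and binary search. Since $R=O(\log^{3/2}M)$ and $p=O(d\log^3M)$, the bound follows. ∎

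### 3.2 All other noise laws

We now fix an admissible $\ell$ that is not convex. Constants in this subsection may depend on $\ell$.

**Definition (layout).** A layout is a finite set of *sites* in $\mathbb Q^2$ in which any two sites are either *adjacent* or at distance at least $1.3$. Adjacent means that their difference is parallel to a coordinate axis and has length in $[12/13,1]$.

**Lemma 4.** *Finding a maximum independent set in the adjacency graph of a layout is NP-hard.*

*Proof.* The problem is NP-hard for planar graphs of maximum degree three [19]. Such a graph can be drawn in polynomial time on an integer grid, with its edges as internally disjoint grid paths [20]. Scale the drawing by $12$. Cut each grid segment that it uses into $12$ equal parts, except for one segment on each edge, which is cut into $13$.

The endpoints of the parts form a layout, because $12\sqrt2/13>1.3$. Each edge has received an even number of new vertices. Inserting $2j$ vertices into an edge raises the independence number by exactly $j$. ∎

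Next we show that two label values suffice to create a double well. The derivative ratio in the proof is related to the aggregation condition of [21].

**Lemma 5.** *There are $y_1,y_2\in\mathbb R$, $\rho\in[0,1]$ and $a>0$ such that the set $Z$ of minimizers of*
$$U(u)=(1-\rho)\,\ell(y_1-u)+\rho\,\ell(y_2-u)$$
*is compact, contains $\pm a$, and misses $(-a,a)$. Moreover, for some $c_0,q>0$,*
$$U(u)-\min U\ge c_0\min\{1,\mathrm{dist}(u,Z)\}^q. \tag{1}$$

*Proof.* Suppose that $Z$ is an interval for every choice of $y_1,y_2,\rho$. In particular, the minimizers of $\ell$ form an interval $[t_-,t_+]$. We show that $\ell$ is then convex.

Take any $y_2<t_-$ and $y_1>t_+$. Then $Z\subset(0,\infty)$ for $\rho=0$, and $Z\subset(-\infty,0)$ for $\rho=1$. The values of $\rho$ for which $Z$ meets $[0,\infty)$ form a closed set, as do those for which it meets $(-\infty,0]$. These two sets cover $[0,1]$, so they intersect. Hence $0\in Z$ for some $\rho\in(0,1)$. If $\ell$ is analytic at $y_1$ and $y_2$, this gives
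$$(1-\rho)\ell'(y_1)+\rho\ell'(y_2)=0,\qquad(1-\rho)\ell''(y_1)+\rho\ell''(y_2)\ge0 .$$
Some such $y_2$ has $\ell'(y_2)<0$. The first relation then forces $\ell'(y_1)>0$ for all such $y_1$, and in turn $\ell'(y_2)<0$ for all such $y_2$. The second relation becomes
$$\frac{\ell''(y_1)}{\ell'(y_1)}\ge\frac{\ell''(y_2)}{\ell'(y_2)} .$$

If $\ell''(y_1)<0$ for one $y_1$, then $(\log|\ell'|)'$ is below a negative constant on the whole left tail. Thus $\ell$ grows exponentially there, which is excluded. In the same way, $\ell''(y_2)<0$ would force exponential growth on the right.

Also, $\ell'$ cannot jump downward at a breakpoint. This is clear in $[t_-,t_+]$. Elsewhere, take one label at the breakpoint and the other at an analytic point: $U$ would have a concave corner at a minimizer. So $\ell'$ is nondecreasing, a contradiction.

Some compact $Z$ therefore has a gap, and translating both labels makes the gap $(-a,a)$. On each analytic piece, $U-\min U$ either vanishes identically or has finitely many zeros, each of finite order. Together with $U\to\infty$, this gives (1). ∎

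The double wells will act as binary variables. To couple them strongly under a fixed prior, we place two very close inputs at each site.

**Lemma 6.** *For a layout with $m$ sites, $m$ large, one can construct $2m$ rational inputs, an anchor and a probe for each site, and a vector $g\in\mathbb R^{2m}$ with the following properties. Let $K$ be their kernel matrix, and put*
$$\mathcal E(u)=\tfrac12(g+u)^\top K^{-1}(g+u),\qquad u=(\alpha,\beta),$$
*where $\alpha$ and $\beta$ are the anchor and probe coordinates. Then $\|g\|$ and $\|K^{-1}\|$ are $m^{O(1)}$. There is $u^*\in Z^{2m}$ such that, for every $u\in Z^{2m}$ with $\mathcal E(u)\le\mathcal E(u^*)+2m^2$, the set $\{v:\beta_v>0\}$ is a maximum independent set.*

*Proof.* Put
$$L=\lceil\sqrt{40\log m}\,\rceil,\qquad\eta=e^{-L^2/2}\in[m^{-21},m^{-20}],\qquad h=m^{-50},\qquad w=(3/5,4/5).$$
Site $v$ has its anchor at $Lv$ and its probe at $Lv+hw$.

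*The precision matrix.* Let $\Sigma$ be the prior covariance of the variables
$$X_v=f(Lv),\qquad Y_v=\big(f(Lv+hw)-f(Lv)\big)/h .$$
Its entries are within $O(h)=O(\eta^2)$ of those for $f(Lv)$ and $\partial_wf(Lv)$. At a single site, these last two variables have identity covariance. For two sites whose anchors differ by $\Delta$, their cross-covariances are at most $(1+\|\Delta\|^2)e^{-\|\Delta\|^2/2}$ in absolute value. This is at most $\eta^{0.85}$ for adjacent sites and $\eta^{1.68}$ for the others. The covariance of the two derivatives is exactly $(1-(w\cdot\Delta)^2)e^{-\|\Delta\|^2/2}$.

Define $J_{vv'}=((w\cdot\Delta)^2-1)e^{-\|\Delta\|^2/2}$ for adjacent sites, and $J_{vv'}=0$ otherwise. For adjacent sites, $(w\cdot\Delta)^2\ge0.3L^2$, so $\eta\le J_{vv'}\le\eta^{0.85}$.

The Neumann series gives $\Sigma^{-1}=I-(\Sigma-I)+O(m^2\eta^{1.7})$ in operator norm. Now $P:=h^2K^{-1}$ equals $T^\top\Sigma^{-1}T$, where $T(\alpha,\beta)=(h\alpha,\beta-\alpha)$. Its probe block is the $YY$ block of $\Sigma^{-1}$. Therefore
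$$\|P\|\le3,\qquad\|P_{\beta\beta}-I-J\|\le\eta^{3/2}. \tag{2}$$

*The linear term.* Let $b=\max Z$ and define
$$F(\alpha,\beta)=\tfrac12(\alpha-b\mathbf 1,\beta)^\top P(\alpha-b\mathbf 1,\beta)+m\sum_v(b-\alpha_v)+a\mathbf 1^\top J\beta-a\eta\,\mathbf 1^\top\beta .$$
Take $g=K\nabla F(0)/h^2$. Then $\|g\|=m^{O(1)}$, and $\mathcal E$ equals $F/h^2$ plus a constant.

*The gap.* Start from any $(\alpha,\beta)\in Z^{2m}$ and make three replacements.

1. Replace $\alpha$ by $b\mathbf 1$. The second term of $F$ falls by $m\|\alpha-b\mathbf 1\|_1$, while the first changes by $O(\sqrt m)\|\alpha-b\mathbf 1\|_1$. The value does not increase.
2. Replace $P_{\beta\beta}$ by $I+J$. By (2), the value changes by $O(m\eta^{3/2})=o(\eta)$.
3. Replace each $\beta_v$ by $a\,\mathrm{sign}(\beta_v)$. The term $\|\beta\|^2/2$ falls by at least $a$ per unit of movement, and the other terms have partial derivatives $o(1)$. The value does not increase.

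With $S=\{v:\beta_v>0\}$, the resulting value is a constant plus
$$2a^2\Big(2\sum_{\{v,v'\}\subseteq S}J_{vv'}-\eta|S|\Big).$$
Let $i^*$ be the independence number. For a maximum independent set, the bracket equals $-\eta i^*$. If $S$ spans $j$ edges, then $|S|\le i^*+j$ and the bracket is at least $\eta(2j-|S|)$. It is therefore at least $-\eta i^*+\eta$ for every other $S$.

Let $u^*$ have $\alpha=b\mathbf 1$, with $\beta_v=a$ on a maximum independent set and $\beta_v=-a$ elsewhere. Whenever $S$ is not a maximum independent set, we obtain
$$\mathcal E(u)-\mathcal E(u^*)\ge a^2\eta/h^2\ge a^2m^{79}>2m^2. \qquad ∎$$

**Theorem 2.** *Let $\ell$ be admissible and not convex, and let $a$ be as in Lemma 5. Consider rational data with $x_i\in\mathbb R^2$ and $|y_i|\le n$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can do either of the following:*

*(i) produce an $\epsilon$-sample of the posterior for $\epsilon=\min(a/2,1/4)$;*

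*(ii) estimate the posterior mean of $f(x_1)$ within $a/2$, with probability at least $3/4$.*

*Proof.* Take a layout with $m$ sites, where $m$ is large, since bounded sizes can be solved by enumeration. Use the inputs of Lemma 6, and let $N$ be a sufficiently large fixed power of $m$.

*The data.* At input $j$, we would like to place $(1-\rho)N$ observations with label $g_j+y_1$ and $\rho N$ with label $g_j+y_2$. The posterior density of $u=f-g$ would then be proportional to $e^{-W}$, where
$$W(u)=\mathcal E(u)+N\sum_j\big(U(u_j)-\min U\big).$$
The value $W^*=W(u^*)=\mathcal E(u^*)$ is $m^{O(1)}$ and does not depend on $N$. Put $\tau=1/(4+W^*)$.

To obtain actual data, round the multiplicities up and replace each label by a rational within $1/N$. The first change adds $O(\sum_jU(u_j))=O(m+W/N)$ to the exponent. The second multiplies each observation's value of $1+\ell$ by $1+O(1/N)$, which also contributes $O(m+W/N)$. For large $N$, the actual posterior density is thus proportional to $e^{-\widetilde W}$, with
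$$|\widetilde W-W|\le O(m)+\tau W .$$
The number $n$ of observations is polynomial in $m$ and exceeds every label in absolute value.

*Concentration.* On a cube of side $m^{-O(1)}$ around $u^*$, we have $W\le W^*+1$. Hence $\int e^{-\widetilde W}\ge e^{-W^*}m^{-O(m)}$. Since $K\preceq2mI$, we also have $W\ge\|g+u\|^2/(4m)$. On the set $\mathcal B=\{W>W^*+m^2\}$, therefore,
$$\widetilde W\ge(1-2\tau)W+\tau W-O(m)\ge W^*+\frac{m^2}2+\frac{\tau\|g+u\|^2}{4m}-O(m).$$
A Gaussian integral now gives
$$\mathbb E\big[(1+\|u\|)1_{\mathcal B}\big]\le e^{-m^2/2}\,m^{O(m)}=o(1). \tag{3}$$

Outside $\mathcal B$, each $U(u_j)-\min U$ is at most $(W^*+m^2)/N$. By (1), choosing $N$ large puts $u$ within any prescribed inverse polynomial distance of some $\bar u\in Z^{2m}$. In particular, we can ensure that
$$\mathcal E(\bar u)\le\mathcal E(u)+1\le W^*+m^2+1 .$$
By Lemma 6, outside $\mathcal B$ the positive probe coordinates of $u$ form a maximum independent set, and every probe coordinate has absolute value at least $a-o(1)$.

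*Decoding.* Given a sample $z$ as in (i), the signs of $z-g$ at the probes yield a maximum independent set with probability at least $3/4-o(1)$.

For (ii), bound (3) shows that $\mathbb E\beta_v\ge a-o(1)$ if $v$ lies in every maximum independent set, and $\mathbb E\beta_v\le-a+o(1)$ if it lies in none. Estimate this mean, taking medians to reduce the failure probability. If the estimate is positive, select $v$ and delete it with its neighbours. Otherwise delete only $v$. Either choice is consistent with some maximum independent set. What remains is a layout, so we can repeat.

The construction uses the real constants $a,b,y_1,y_2,\rho$ only through $O(\log m)$ bits of information. The reduction tries all polynomially many possibilities and keeps the largest output that it verifies to be independent. Lemma 4 then gives $\mathrm{NP}=\mathrm{RP}$. ∎

The two theorems together give the dichotomy.

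**Corollary.** *Fix $d\ge2$ and an admissible noise law, and consider labels bounded by a polynomial in $n$. If the noise density is log-concave, then a posterior sample and all $n$ posterior means can be computed to any constant accuracy, with high probability, in $n\,\mathrm{polylog}\,n$ operations. Otherwise, both tasks are NP-hard under randomized reductions at some constant accuracy.*

*Proof.* In the log-concave case, the $\ell_i$ are $n^{O(1)}$-regular, so Theorem 1 applies. The Brascamp–Lieb inequality [22] bounds each posterior variance by the prior variance $1$. A median of means over $O(\delta^{-2}\log n)$ independent $\epsilon$-samples, with $\epsilon=n^{-2}$, therefore estimates all the means within any fixed $\delta>0$ with high probability. In the other case, embed the plane in $\mathbb R^d$ and apply Theorem 2. ∎

## 4 Discussion and Limitations

Theorem 1 assumes nothing about the spacing of the inputs, and the labels need not come from the model. Two properties of the kernel make this possible. Observations beyond $O(\log^{3/2}M)$ lengthscales have negligible influence. Within that range, the prior has only polylogarithmically many effective degrees of freedom, however many observations fall there.

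The cost is $n^{1+o(1)}$ whenever $d=o(\log n/\log\log n)$ and $G/\epsilon$ is polynomial in $n$. The constants and logarithmic exponents are large, and we do not claim that the sampler is practical with the stated parameters. We count operations on real numbers and have not analysed rounding errors. The hardness result is in the ordinary bit model.

Theorem 2 is a worst-case statement. Its data contain repeated inputs and large labels, so it leaves open whether data drawn from the model are easier. It also does not cover $d=1$.

Finally, the positive result uses the smoothness of the RBF kernel. Under a Matérn kernel, a crowded window can have polynomially large numerical rank, and our argument does not give nearly linear time.

## 5 Illustrative examples

We now apply the two theorems to familiar models.

### 5.1 Classification, counts and support vector regression

Let the prior standard deviation be $\sigma\ge1$. For labels $y=\pm1$, the logistic loss $\log(1+e^{-y\sigma t})$ is $\sigma$-regular. The probit loss is $O(\sigma)$-regular, by the usual bound on Mills' ratio. The Poisson loss $e^{\sigma t}-y\sigma t+\log y!$ is $O(\sigma(1+y)^2)$-regular. The absolute, Huber, quantile and insensitive losses are convex and Lipschitz, so they are covered as well.

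Theorem 1 thus gives nearly linear time in all these models, even when $\sigma$ is polynomial in $n$ and the classification likelihood is almost a step function. Averaging the link function over $O(\delta^{-2}\log n)$ samples gives, with high probability, the Bayesian predictive probabilities at $n$ test points within $\delta$.

### 5.2 Student noise

For Student noise with $\nu$ degrees of freedom, $\ell(t)=\frac{\nu+1}2\log(1+t^2/\nu)$. Take $\rho=1/2$ and the labels $\pm y$. Since
$$\big(\nu+(y-u)^2\big)\big(\nu+(y+u)^2\big)=(u^2+\nu-y^2)^2+4\nu y^2,$$
the minimizers in Lemma 5 are $\pm\sqrt{y^2-\nu}$ whenever $y^2>\nu$. Hence $a$ can be as large as we wish. For every finite $\nu$, the posterior mean is NP-hard to approximate within *any* constant additive error. The Gaussian limit $\nu=\infty$ falls under Theorem 1.

## 6 Conclusion

We have classified the complexity of posterior inference under the RBF prior, for admissible noise in every fixed dimension at least two. Log-concave likelihoods can be handled in nearly linear time by sampling one region after another. Any failure of log-concavity lets the data encode an NP-hard problem.

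Three questions remain open: whether Matérn priors admit the same running time, whether the evidence can be approximated within a constant factor in nearly linear time, and whether heavy-tailed models become tractable on data drawn from the model.
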